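# Normal Approximation for Extreme Tail Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Liu proved that their rank-based Extreme Tail Association (ETA) coefficient is asymptotically normal when the tail copula is nonzero, smooth and approached at a second-order rate. We show that, when centered at its population value at the observed threshold, the coefficient is asymptotically linear for every distribution with continuous margins. This gives a necessary and sufficient condition for their limit law to hold stably under small changes of the threshold. Our main result is a Berry–Esseen bound of the optimal order $m^{-1/2}$, where $m$ is the expected number of joint exceedances. It needs no smoothness, and it covers tail independence under a growth bound on the diagonal of the copula. With deterministic centering, the normal approximation holds for every distribution at almost all pairs of threshold and sample size. We also justify the multiplier bootstrap test of tail asymmetry in these settings.

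*AMS subject classifications:* Primary 62G32; secondary 60F05, 62G10, 62G30.

*Keywords:* Berry–Esseen bound, Extremal dependence, Tail association, Tail independence.

## 1. Introduction

Two variables may be extreme together while the dependence between them is stronger in one direction than in the other. Symmetric summaries cannot detect this. Directional alternatives include the causal tail coefficient of Gnecco et al. [12] and the ETA coefficient of Das and Liu [8]. To use such a coefficient in a test one needs its sampling distribution, preferably without knowing whether the variables are tail dependent or how smooth their copula is.

The usual route is through the empirical tail copula process, as in Bücher and Dette [3]. For integrated functionals, differentiability can be avoided by the methods of Einmahl, Krajina and Segers [11] or Bücher, Segers and Volgushev [5], which retain a second-order condition and give no rate. Under tail independence, Draisma et al. [10] and Lalancette, Engelke and Volgushev [15] obtain limit theorems from second-order regular variation of the joint tail.

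Two recent papers are close to ours. Bücher et al. [2] prove finite-sample linearizations of the empirical tail dependence function under smoothness assumptions, with a remainder bound of order $k^{-1/4}$ up to logarithms. Bücher and Krali [4] prove asymptotic normality of the causal tail coefficient around its finite-threshold value, under a condition on a derivative of the copula.

### 1.1. The sample ETA coefficient

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with distribution $F$. Throughout, the margins $F_X,F_Y$ are continuous. Put $U_i=1-F_X(X_i)$ and $V_i=1-F_Y(Y_i)$. Their joint distribution function is the survival copula $\overline C$, and $U_{(i)},V_{(i)}$ denote their increasing order statistics. Let $\rho_i$ be the rank of the $U$-value paired with $V_{(i)}$.

**Definition 1.1** ([8]). For $1\le k\le n$,
$$
\eta_{k,n}(X|Y)=\frac3{k^3}\sum_{i,j<k}\bigl(k+1-\max(\rho_i,\rho_j)\bigr)_+=\frac3{k^3}\sum_{r=1}^k\bigl(\#\{i<k:\rho_i\le r\}\bigr)^2. \tag{1.1}
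$$
We write $\boldsymbol\eta_{k,n}=(\eta_{k,n}(X|Y),\eta_{k,n}(Y|X))^\top$ and $\Delta_{k,n}=\eta_{k,n}(X|Y)-\eta_{k,n}(Y|X)$.

If the tail copula $\Lambda(x,y)=\lim_{p\downarrow0}\overline C(px,py)/p$ exists, the population coefficient is $\eta(X|Y)=3\int_0^1\Lambda(u,1)^2du$. The vector $\boldsymbol\eta$ and the difference $\Delta$ are defined accordingly. Das and Liu [8, Theorems 3.4 and 3.5] prove that $\eta_{k,n}(X|Y)$ and $\Delta_{k,n}$ are asymptotically normal at rate $\sqrt k$, as $k\to\infty$ and $k/n\to0$, under four conditions:

- (C1) $\Lambda\not\equiv0$.
- (C2) For some $A(t)\to0$, the ratio $\{\Lambda(x,y)-t\overline C(x/t,y/t)\}/A(t)$ has a nonconstant locally uniform limit.
- (C3) $\Lambda$ has continuous partial derivatives.
- (C4) $\sqrt k\,A(n/k)\to0$.

#### 1.1.1. Properties established in this paper

1. With the population coefficient evaluated at the observed threshold, $\boldsymbol\eta_{k,n}$ is asymptotically linear uniformly over all $F$. Even the existence of $\Lambda$ is unnecessary (Theorem 3.1).
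2. Conditions (C1)–(C4) can be replaced by one condition on the bias of the coefficient itself. It is also necessary if the limit law is to survive changes of $k$ of order $\sqrt k$ (Theorem 3.2).
3. The error of the normal approximation in item 1 is $O(m^{-1/2})$ with $m=n\overline C(k/n,k/n)$, and this order is optimal. The bound covers every $F$ whose tail copula satisfies $0<\Lambda(1,1)<1$, and also tail independent models such as the Gaussian copula (Theorem 3.3).
4. For every $F$, deterministic centering works outside a set of pairs $(k,n)$ of logarithmic density zero. Exceptional pairs do occur (Theorem 3.5 and Proposition 3.6).

Random centering is a familiar device for the Hill estimator [7, 13]. Here it combines with an exact scaling identity that takes over the role of homogeneity of $\Lambda$. For the rate, we condition on both marginal thresholds and use the Bernoulli representation of a $2\times2$ table due to Kou and Ying [14]. This turns (1.1) into a U-statistic of independent variables, to which an inequality of Chen and Shao [6] applies. Item 4 uses a square-function estimate of the kind found in Dorronsoro [9].

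Section 2 introduces the finite-level quantities. Section 3 contains the limit theorems, Section 4 treats the bootstrap test, and Section 5 concludes. The appendices contain the proofs.

## 2. Measuring association and asymmetry at a finite level

### 2.1. The finite-level ETA coefficient

For $0<p\le1$ let $\Lambda_p(x,y)=\overline C(px,py)/p$. We also regard $\Lambda_p$ as a measure on $[0,1/p]^2$ with Lebesgue margins.

**Definition 2.1.** Put $\chi_p=\Lambda_p(1,1)$, $L_1(u)=\Lambda_p(u,1)$ and $L_2(u)=\Lambda_p(1,u)$. The ETA coefficients at level $p$ are
$$
\eta_j(p)=3\int_0^1L_j(u)^2\,du,\qquad \boldsymbol\eta(p)=(\eta_1(p),\eta_2(p))^\top .
$$
For $q>1$ set $\eta_j(q)=\eta_j(1)=1$. Whenever $k$ and $n$ are given, we write
$$
p=k/n,\qquad m=k\chi_p,\qquad \boldsymbol\eta^*=\bigl(\eta_1(V_{(k)}),\eta_2(U_{(k)})\bigr)^\top .
$$

A change of variables gives, for every copula and $0<s,t\le1/p$,
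$$
3\int_0^s\Lambda_p(x,t)^2dx=t^3\eta_1(pt)+3\int_t^s\Lambda_p(x,t)^2dx. \tag{2.1}
$$
This identity removes the need to differentiate the copula in $t$.

### 2.2. Influence function and variance

Let $\mathbb I_1=\mathbb I(x\le1)$ and $\mathbb I_2=\mathbb I(y\le1)$. Define
$$
\phi_1(x,y)=\mathbb I_1\Bigl[6\,\mathbb I_2\int_x^1L_1(u)\,du+3L_1(x)^2-3\chi_p^2\Bigr],\qquad \psi_1=\phi_1-3(\eta_1(p)-\chi_p^2)\,\mathbb I_2 .
$$
Define $\phi_2,\psi_2$ by exchanging the variables. With $\psi=(\psi_1,\psi_2)^\top$ and $a\in\mathbb R^2$, put
$$
\Sigma_p=\int\psi\psi^\top d\Lambda_p,\qquad \tau_{a,p}^2=\min_{c_0,c_1,c_2}\int(a^\top\psi-c_0-c_1\mathbb I_1-c_2\mathbb I_2)^2\,d\Lambda_p .
$$
Thus $\tau_{a,p}^2\le a^\top\Sigma_pa$. It is the part of the variance that remains when both thresholds are known.

**Definition 2.2.** Let $\kappa\ge4$. A pair $(k,n)$ is *$\kappa$-regular* for $F$ if $p\le1/4$, $k\ge4\kappa^2$, $0<\chi_p\le1-1/\kappa$, and
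$$
\Lambda_p(1+h,1+h)-\Lambda_p(1-h,1-h)\le\kappa\chi_ph\qquad\text{for }k^{-1/2}\le h\le1/\kappa. \tag{2.2}
$$

The left side never exceeds $4h$. Hence (2.2) holds automatically if $\chi_p\ge4/\kappa$, and it is a restriction only near tail independence.

**Proposition 2.3.**

(a) We have $\int\psi\,d\Lambda_p=0$. The function $r\mapsto\eta_j(e^r)$ is Lipschitz, with derivative at most $9\chi_{e^r}$ in absolute value for almost every $r<0$.

(b) At a $\kappa$-regular pair, $\eta_j(p)\ge c\chi_p^2$, and $\tau_{a,p}^2\ge c\chi_p^3$ for $a=(1,0)^\top$ and $a=(0,1)^\top$. Here $c>0$ depends only on $\kappa$.

(c) Suppose $\Lambda$ exists and put $\chi_0=\Lambda(1,1)$. Then $\Sigma_p$ converges to the matrix $\Sigma$ defined in the same way from $\Lambda$. If $\chi_0\in\{0,1\}$, then $\Sigma=0$. Otherwise $\liminf_{p\downarrow0}\min_{|a|=1}\tau_{a,p}>0$, so $\Sigma$ is positive definite.

*Proof.* See Appendix A. ∎

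### 2.3. Examples

**Example 2.4.** Let $V$ be uniform and $0<\theta<1$. With probability $\theta$ put $U=\theta V$, and otherwise draw $U$ uniformly from $[\theta,1]$. Then $\overline C(u,v)=\min(u,\theta v)$ for $u\le\theta$. The tail copula $\min(x,\theta y)$ violates (C3). Up to an exchange of variables, it is the one in Examples 2.5 and 2.8 of [8]. Almost everywhere, $\psi=3\theta(\mathbb I_1-\theta)\mathbb I_2\,(2-2\theta,\,1-y^2)^\top$, so
$$
\Sigma=\theta^3(1-\theta)\begin{pmatrix}36(1-\theta)^2&12(1-\theta)\\12(1-\theta)&24/5\end{pmatrix}.
$$

**Example 2.5.** The Gaussian copula with correlation $r\in(-1,1)$ violates (C1). Put $\alpha=1/(1+r)$ and let $\Phi$ be the standard normal distribution function. The derivative of $\overline C(q,q)$ is $2\Phi(\sqrt{2\alpha-1}\,\Phi^{-1}(q))$, which is regularly varying at zero with index $2\alpha-1$. By Karamata's theorem, there is a $\kappa$ such that all pairs with $p$ small and $k$ large are $\kappa$-regular.

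Moreover, $\Lambda_p(x,y)/\chi_p\to(xy)^\alpha$; see [10]. On $[0,1]^2$ this is a product law, and $\phi_1/\chi_p\to6(1-x^{\alpha+1})/(\alpha+1)$. Formula (A.2) below then gives $\liminf_{p\downarrow0}\min_{|a|=1}\tau_{a,p}^2/\chi_p^3>0$.

## 3. Asymptotic behavior

Write $\mathrm d_K(W)=\sup_z|\mathbb P(W\le z)-\Phi(z)|$, and let $\mathrm d_{BL}$ be the bounded Lipschitz distance between laws.

### 3.1. Asymptotic normality of $\eta_{k,n}$ and $\Delta_{k,n}$

**Theorem 3.1.** Let $k\to\infty$ and $k/n\to0$. For any distribution $F$, which may depend on $n$,
$$
\sqrt k(\boldsymbol\eta_{k,n}-\boldsymbol\eta^*)=\frac1{\sqrt k}\sum_{i=1}^n\psi(U_i/p,V_i/p)+o_{\mathbb P}(1).
$$
The $\mathrm d_{BL}$-distance between the law of the left side and $\mathcal N(0,\Sigma_p)$ tends to zero.

**Theorem 3.2.** Suppose $\Lambda$ exists, $k\to\infty$ and $k/n\to0$. The following are equivalent.

(i) $\sqrt{k'}(\boldsymbol\eta_{k',n}-\boldsymbol\eta)\Rightarrow\mathcal N(0,\Sigma)$ for every integer sequence $k'=k+O(\sqrt k)$.

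(ii) $\sqrt{k'}(\boldsymbol\eta(k'/n)-\boldsymbol\eta)\to0$ for every such sequence.

The equivalence also holds for each coordinate separately. Under (ii),
$$
\sqrt k(\Delta_{k,n}-\Delta)\Rightarrow\mathcal N(0,\Sigma_{11}-2\Sigma_{12}+\Sigma_{22}).
$$

*Proof.* Both theorems are proved in Appendix B.2. ∎

Conditions (C2) and (C4) give $\sup_{[0,2]^2}|\Lambda_p-\Lambda|=o(k^{-1/2})$. Since $\Lambda$ is homogeneous, this implies (ii). So Theorem 3.2 contains Theorems 3.4 and 3.5 of [8], and it expresses their variances without derivatives.

### 3.2. The optimal rate of convergence

The cost of replacing $\boldsymbol\eta^*$ by $\boldsymbol\eta(p)$ depends on how nearly affine $\eta_j$ is over the range of the random threshold. Put
$$
b_j(z)=\sqrt k\bigl\{\eta_j(pe^{z/\sqrt k})-\eta_j(p)\bigr\},\qquad \Omega_{k,n}^2=\sum_{j=1}^2\int_{\mathbb R}\{b_j(z)-zb_j(1)\}^2e^{-|z|}dz,
$$
and
$$
\tilde\psi=\psi-\bigl(b_1(1)(\mathbb I_2-p),\ b_2(1)(\mathbb I_1-p)\bigr)^\top,\qquad \tilde\Sigma_{k,n}=\int\tilde\psi\tilde\psi^\top d\Lambda_p .
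$$

**Theorem 3.3.** For $\kappa\ge4$ and $\varepsilon>0$ there is a constant $K=K(\kappa,\varepsilon)$ with the following property. For every $F$, every $\kappa$-regular pair $(k,n)$ and every unit vector $a$ with $\tau_{a,p}^2\ge\varepsilon\chi_p^3$,
$$
\mathrm d_K\left(\frac{\sqrt k\,a^\top(\boldsymbol\eta_{k,n}-\boldsymbol\eta^*)}{(a^\top\Sigma_pa)^{1/2}}\right)\le\frac K{\sqrt m}, \tag{3.1}
$$
$$
\mathrm d_K\left(\frac{\sqrt k\,a^\top(\boldsymbol\eta_{k,n}-\boldsymbol\eta(p))}{(a^\top\tilde\Sigma_{k,n}a)^{1/2}}\right)\le\frac K{\sqrt m}+K\min\bigl\{\chi_p^{1/2},\ \chi_p^{-3/2}\Omega_{k,n}\bigr\}. \tag{3.2}
$$
The order $m^{-1/2}$ cannot be improved. In Example 2.4, take $\theta\le1/2$, $k\ge\max(64,1/\theta)$ and $a=(1,0)^\top$. For all large $n$ the pair is $4$-regular, and both distances are at least $c/\sqrt m$ for an absolute constant $c>0$.

By Proposition 2.3, the condition on $\tau_{a,p}$ is automatic for each ETA coefficient. For small $p$ it is also automatic for $\Delta_{k,n}$ when $0<\chi_0<1$.

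**Corollary 3.4.**

(a) If $\Lambda$ exists and $0<\chi_0<1$, there are $K,p_0>0$ such that, for $p\le p_0$ and all unit vectors $a$,
$$
\mathrm d_K\left(\frac{\sqrt k\,a^\top(\boldsymbol\eta_{k,n}-\boldsymbol\eta)}{(a^\top\Sigma_pa)^{1/2}}\right)\le K\Bigl(k^{-1/2}+\sqrt k\sup_{p/2\le q\le2p}|\boldsymbol\eta(q)-\boldsymbol\eta|\Bigr).
$$

(b) Along $\kappa$-regular pairs with $k\to\infty$ and $\chi_p\to0$,
$$
\frac{\sqrt k\,\{\eta_{k,n}(X|Y)-\eta_1(p)\}}{(\tilde\Sigma_{k,n})_{11}^{1/2}}\Rightarrow\mathcal N(0,1)\quad\text{if and only if}\quad m\to\infty .
$$

*Proof.* The theorem and the corollary are proved in Appendix B.3. ∎

For the Gaussian copula of Example 2.5, $\eta_1(p)=\eta_2(p)$. So (3.2) gives
$$
\sqrt{k/\chi_p^3}\;\Delta_{k,n}\Rightarrow\mathcal N\Bigl(0,\frac{72\alpha}{(2\alpha+1)^2(3\alpha+2)}\Bigr)
$$
whenever $k/n\to0$ and $m\to\infty$, with no further restriction on $k$.

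### 3.3. Deterministic centering for arbitrary distributions

The *logarithmic density* of a set $E$ of pairs $k\le n$ is
$$
\lim_{N\to\infty}\frac2{\log^2N}\sum_{(k,n)\in E,\ n\le N}\frac1{kn}.
$$
The set of all pairs has density one.

**Theorem 3.5.** Let $F$ be arbitrary.

(a) For $N\ge2$ and an absolute constant $K$, we have $\sum_{k\le n\le N}\Omega_{k,n}^2/(kn)\le K\log N$.

(b) There is a set $\mathcal P$ of density one along which, as $n\to\infty$, we have $k\to\infty$, $p\to0$, $\Omega_{k,n}\to0$ and
$$
\mathrm d_{BL}\Bigl(\text{law of }\sqrt k(\boldsymbol\eta_{k,n}-\boldsymbol\eta(p)),\ \mathcal N(0,\tilde\Sigma_{k,n})\Bigr)\to0 .
$$

(c) If $\limsup_{p\downarrow0}\chi_p<1$, then $\mathcal P$ can be chosen with two further properties. Along its pairs with $m\ge1$, the statistic in Corollary 3.4(b) converges to $\mathcal N(0,1)$. Along its pairs with $m<1$, $\mathbb P(\eta_{k,n}(X|Y)=0)\to1$.

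**Proposition 3.6.** There are a distribution whose tail copula has $\chi_0=1/4$, and pairs with $k\to\infty$ and $k/n\to0$, along which $\sqrt k\{\eta_{k,n}(X|Y)-\eta_1(p)\}$ has a nondegenerate limit that is not normal.

*Proof.* Both results are proved in Appendix B.4. ∎

## 4. Testing for tail asymmetry

Let $\xi_i$ be i.i.d. positive multipliers, independent of the data, with mean one and variance $\varsigma^2\in(0,\infty)$. The bootstrap version $\boldsymbol\eta^\xi_{k,n}$ of [8] gives observation $i$ the weight $\xi_i/\bar\xi$, where $\bar\xi$ is their average. The weights enter both the joint distribution and the ranks; the formula is (B.1).

**Theorem 4.1.** Let $k\to\infty$ and $k/n\to0$. The distribution $F$ may depend on $n$.

(a) If $\Omega_{k,n}\to0$, the $\mathrm d_{BL}$-distance between the conditional law of $\varsigma^{-1}\sqrt k(\boldsymbol\eta^\xi_{k,n}-\boldsymbol\eta_{k,n})$ and the law of $\sqrt k(\boldsymbol\eta_{k,n}-\boldsymbol\eta(p))$ tends to zero in probability.

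(b) Suppose the assumptions of Theorem 3.3 hold with fixed $\kappa$ and $\varepsilon$, that $m\to\infty$, and that $\min(\chi_p,\Omega_{k,n})\to0$. Then, with $\mathbb P_\xi$ denoting probability given the data,
$$
\sup_z\Bigl|\mathbb P_\xi\bigl(\varsigma^{-1}a^\top(\boldsymbol\eta^\xi_{k,n}-\boldsymbol\eta_{k,n})\le z\bigr)-\mathbb P\bigl(a^\top(\boldsymbol\eta_{k,n}-\boldsymbol\eta(p))\le z\bigr)\Bigr|\xrightarrow{\mathbb P}0 .
$$

*Proof.* See Appendix C. ∎

Condition (ii) of Theorem 3.2 implies $b_j\to0$, and hence $\Omega_{k,n}\to0$. So part (a) contains the bootstrap theorem of [8]. By Theorem 3.5, it also applies to every $F$ at almost all pairs.

Now take $\varsigma=1$ and let the number of bootstrap replications grow. Under part (b) with $a\propto(1,-1)^\top$, the asymmetry test of [8, Algorithm 2] has asymptotically exact level whenever $\eta_1(p)=\eta_2(p)$. This includes exchangeable copulas, tail dependent or not, with no bias condition.

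The preliminary test of $\eta(X|Y)=0$ in [8, Algorithm 1] behaves differently. Under part (b) with $a=(1,0)^\top$, the estimate is of exact order $\chi_p^2$, while its bootstrap fluctuations are of order $\chi_p^2/\sqrt m$. That test therefore rejects with probability tending to one even if $\eta(X|Y)=0$. For independent $X$ and $Y$ this happens as soon as $k^2/n\to\infty$.

## 5. Conclusion

The Gaussian behavior of the ETA coefficient does not depend on smoothness of the copula. Second-order assumptions serve only to move the centering from the observed level to the limit. The accuracy of the approximation is governed by the number of joint exceedances, under tail dependence and tail independence alike.

Two cases are not settled here. If $\chi_0=1$, the limit in Theorem 3.1 is degenerate, and we have not determined the finer scale. Serially dependent observations would also need a new argument, because the conditioning behind Theorem 3.3 uses independence.

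## Appendix A. Proof of results in Section 2

Write $\chi=\chi_p$ and $\phi_a=a_1\phi_1+a_2\phi_2$. We first decompose the variance when $0<\chi<1$ and $p\le1/4$.

The cells $Q_{ij}=\{\mathbb I_1=i,\mathbb I_2=j\}$ have masses
$$
\pi_{11}=\chi,\qquad \pi_{10}=\pi_{01}=1-\chi,\qquad \pi_{00}=1/p-2+\chi .
$$
Let $E_{ij}$ and $\operatorname{Var}_{ij}$ refer to the normalized restriction of $\Lambda_p$ to $Q_{ij}$. The coordinate $x$ has distribution function $H=L_1/\chi$ on $Q_{11}$ and $G(x)=(x-L_1(x))/(1-\chi)$ on $Q_{10}$. Put $g(x)=\int_x^\infty H\,dG$ and $\vartheta=\int H^2dG$. Then
$$
\phi_1=6\chi(1-\chi)g(x)\ \text{ on }Q_{11},\qquad \phi_1=-3\chi^2(1-H(x)^2)\ \text{ on }Q_{10}, \tag{A.1}
$$
and $\phi_1=0$ elsewhere. With $\Pi(q,q',\vartheta)=q^3+3q^2q'\vartheta$ and $d_j=(E_{11}-E_{10}-E_{01})\phi_j$, we have
$$
\eta_1(p)=\Pi(\chi,1-\chi,\vartheta),\qquad d_1=6\chi(1-\chi)\vartheta+3\chi^2(1-\vartheta).
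$$

The function $J=\sum(-1)^{i+j}\mathbb I_{Q_{ij}}/\pi_{ij}$ is orthogonal in $L^2(\Lambda_p)$ to $1,\mathbb I_1,\mathbb I_2$. Together they span the functions that are constant on cells. Put $\lambda^{-1}=\|J\|^2=\sum1/\pi_{ij}$. It follows that
$$
\tau_{a,p}^2=\chi\operatorname{Var}_{11}\phi_a+(1-\chi)(\operatorname{Var}_{10}\phi_a+\operatorname{Var}_{01}\phi_a)+\lambda(a_1d_1+a_2d_2)^2. \tag{A.2}
$$

Next put
$$
\lambda_0=\lambda\Bigl(\frac1{\pi_{00}}+\frac1{1-\chi}\Bigr),\qquad w^{(1)}=\bigl(3\chi^2(1-\vartheta)-\lambda_0d_1,\ \ 3(\eta_1(p)-\chi^2)-\lambda_0d_1\bigr)^\top .
$$
Define $w^{(2)}$ by exchanging the variables and the two coordinates, and let $w=a_1w^{(1)}+a_2w^{(2)}$. The four cell means of $\psi_1+w^{(1)}_1\mathbb I_1+w^{(1)}_2\mathbb I_2$ are those of $\lambda d_1(J-1/\pi_{00})$. Since $\psi$ has integral zero, as checked below, the projection of $a^\top\psi$ on the span of $1,\mathbb I_1,\mathbb I_2$ is $-\sum_jw_j(\mathbb I_j-p)$. Hence, for $u\in\mathbb R^2$,
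$$
\int\Bigl(a^\top\psi-\sum_ju_j(\mathbb I_j-p)\Bigr)^2d\Lambda_p=\tau_{a,p}^2+(w+u)^\top\Gamma(w+u),\qquad \Gamma=\begin{pmatrix}1-p&\chi-p\\\chi-p&1-p\end{pmatrix}. \tag{A.3}
$$

*Proof of Proposition 2.3.* (a) Fubini's theorem gives $\int\phi_1d\Lambda_p=2\eta_1(p)+\eta_1(p)-3\chi^2$, so $\int\psi_1d\Lambda_p=0$. The function $q^3\eta_1(q)=3\int_0^q\overline C(u,q)^2du$ is Lipschitz, with derivative between $0$ and $q^2(3\chi_q^2+6\chi_q)$. Since $0\le\eta_1(q)\le3\chi_q^2$, we get $|q\eta_1'(q)|\le9\chi_q$.

(b) Taking $h=1/(2\kappa)$ in (2.2) gives $L_1\ge\chi/2$ on $[1-h,1]$. Thus $\eta_1(p)\ge3\chi^2/(8\kappa)$. Also $\chi d_1\ge(1-\chi)\eta_1(p)$, because this inequality is linear in $\vartheta$ and holds at $\vartheta=0$ and $\vartheta=1$. Finally $\lambda\ge\chi/(2\kappa+2)$. The last term of (A.2) now gives the bound.

(c) The convergence $\Lambda_p\to\Lambda$ is uniform on $[0,1]^2$. On each of $Q_{11},Q_{10},Q_{01}$, the functions $\psi_j$ and $\phi_j$ are continuous functions of the bounded coordinates alone. They converge uniformly, and the measures of those coordinates converge weakly. This proves $\Sigma_p\to\Sigma$. If $\chi_0=0$, the limiting $\psi$ vanishes. If $\chi_0=1$, it vanishes on $Q_{11}$, and $Q_{10},Q_{01}$ have no mass.

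Let $0<\chi_0<1$. The quadratic forms (A.2) converge; suppose the limit vanishes at some $a\ne0$. Since $d_1,d_2>0$, both $a_1$ and $a_2$ are nonzero. The term $\operatorname{Var}_{10}$ then forces $L_1=\Lambda(\cdot,1)$ to be constant almost everywhere on $\{L_1'<1\}$. Tail copulas are concave and homogeneous, and $L_1(1)<1$. So $L_1'<1$ near $1$, and therefore $L_1=\chi_0$ there. The same holds for $L_2$. For $u<1$ close to $1$ this gives
$$
u\chi_0=\Lambda(u,u)\ge L_1(u)+L_2(u)-\chi_0=\chi_0,
$$
a contradiction. ∎

## Appendix B. Proof of results in Section 3

### B.1. Preliminaries

We use three published results.

**(P1)** (Kou and Ying [14].) Let $k_1,k_2,n_0$ be nonnegative integers, $k_0=\min(k_1,k_2)$ and $\omega>0$. If
$$
\mathbb P(M=j)\propto\frac{\omega^j}{j!\,(k_1-j)!\,(k_2-j)!\,(n_0+j)!},\qquad0\le j\le k_0,
$$
then $M$ is distributed as a sum of $k_0$ independent Bernoulli variables.

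**(P2)** (Bikelis [1].) If $B$ is a sum of independent Bernoulli variables with variance $v^2>0$, then
$$
|\mathbb P(B-\mathbb EB\le vz)-\Phi(z)|\le Kv^{-1}(1+|z|)^{-3}
$$
for an absolute constant $K$.

**(P3)** Let $W$ be a sum of bounded functions, each depending on at most three of the independent variables $\zeta_i$. Put $W_i=\mathbb E(W|\zeta_i)-\mathbb EW$, $v^2=\sum\mathbb EW_i^2>0$ and $R=W-\mathbb EW-\sum W_i$. Then
$$
\mathrm d_K\bigl((W-\mathbb EW)/v\bigr)\le\bigl(6.1\max_i\|W_i\|_\infty+3\|R\|_2\bigr)/v .
$$
Indeed, with $R_i=\mathbb E(R|\zeta_j,j\ne i)$, Theorem 2.1 of Chen and Shao [6] bounds the left side by
$$
6.1v^{-3}\sum\mathbb E|W_i|^3+v^{-2}\,\mathbb E\Bigl|R\sum W_i\Bigr|+v^{-2}\sum\mathbb E|W_i(R-R_i)| .
$$
The Hoeffding decomposition gives $\sum\|R-R_i\|_2^2\le3\|R\|_2^2$, and the Cauchy–Schwarz inequality yields (P3).

Now put $Z_i=(x_i,y_i)=(U_i/p,V_i/p)$ and
$$
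\nu=\frac1k\sum_i\frac{\xi_i}{\bar\xi}\,\delta_{Z_i},\qquad \mathbb W=\sqrt k(\nu-\Lambda_p),
$$
where $\xi_i\equiv1$ for the original sample. We identify measures with their distribution functions. The statistic (1.1) and its bootstrap version [8, Appendix C] both equal
$$
\mathcal E=3\int\bigl(1-\nu(x-,\infty)\bigr)_+\,d[\hat L(x)^2],\qquad\hat L(x)=\nu(x,t). \tag{B.1}
$$
Here $t=V_{(k-1)}/p$ for the original sample, and $t=\max\{y_i:\nu(\infty,y_i-)<1\}$ for the bootstrap.

Let $k\to\infty$ and $p\to0$. Consider $\mathbb W$ on $[0,2]^2$, together with its two margins on $[0,2]$. Without the division by $\bar\xi$, it is a centered sum of independent processes indexed by a VC class. The envelopes $k^{-1/2}\xi_i\mathbb I(x_i\wedge y_i\le2)$ have bounded total second moment and satisfy the Lindeberg condition. Increments have variance at most $\mathbb E\xi_1^2(|x-x'|+|y-y'|)$. By [16, Theorem 2.11.1], $\mathbb W$ is bounded in probability and asymptotically uniformly equicontinuous, for any sequence of copulas. Division by $\bar\xi$ changes it by only $O_{\mathbb P}(\sqrt p)$.

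In particular, the jumps of $\mathbb W$ are uniformly $o_{\mathbb P}(1)$. So $\nu(\infty,t)=1+o_{\mathbb P}(k^{-1/2})$ for both choices of $t$.

### B.2. Proofs for Section 3.1

**Lemma B.1.** For both versions of (B.1), $T:=\sqrt k(t-1)=-\mathbb W(\infty,1)+o_{\mathbb P}(1)$, and
$$
\sqrt k\{\mathcal E-\eta_1(pt)\}=\int\psi_1\,d\mathbb W+o_{\mathbb P}(1).
$$
If $\Omega_{k,n}\to0$, then also $\sqrt k\{\mathcal E-\eta_1(p)\}=\int\tilde\psi_1\,d\mathbb W+o_{\mathbb P}(1)$.

*Proof.* The claim on $T$ follows from $\nu(\infty,t)=1+o_{\mathbb P}(k^{-1/2})$ and equicontinuity.

Let $h=k^{-1/2}\sup|\mathbb W|$, and work on $\{h<1\}$. The integrand in (B.1) equals
$$
(1-x)_+-k^{-1/2}\mathbb W(x-,\infty)\mathbb I(x\le1),
$$
apart from an error of at most $h$ on $[1-h,1+h]$. That interval has $d\hat L^2$-mass $O_{\mathbb P}(k^{-1/2})$. Integration by parts gives
$$
\mathcal E=3\int_0^1\hat L^2dx-\frac3{\sqrt k}\int_{[0,1]}\mathbb W(x-,\infty)\,d\hat L^2+O_{\mathbb P}(1/k).
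$$
In the second integral, $\hat L$ may be replaced by $L_1$ at a cost $o_{\mathbb P}(1)$. To see this, approximate $\mathbb W(\cdot,\infty)$ by a step function on a fine fixed grid, and use that $\hat L$ and $L_1$ are monotone and uniformly close.

In the first integral, $\hat L(x)=\Lambda_p(x,t)+k^{-1/2}\{\mathbb W(x,1)+o_{\mathbb P}(1)\}$ uniformly in $x$. By (2.1),
$$
3\int_0^1\Lambda_p(x,t)^2dx=\eta_1(pt)+3(\eta_1(p)-\chi^2)T/\sqrt k+O_{\mathbb P}(1/k).
$$
Thus, up to $o_{\mathbb P}(1)$, the quantity $\sqrt k\{\mathcal E-\eta_1(pt)\}$ equals
$$
6\int_0^1L_1(x)\mathbb W(x,1)\,dx-3\int_0^1\mathbb W(x,\infty)\,dL_1^2-3(\eta_1(p)-\chi^2)\mathbb W(\infty,1).
$$
By Fubini's theorem this is $\int\psi_1d\mathbb W$.

The functions $b_1$ are $9$-Lipschitz, so $\sqrt k\{\eta_1(pt)-\eta_1(p)\}=b_1(T)+o_{\mathbb P}(1)$. For the same reason, $\Omega_{k,n}\to0$ forces $b_1(z)-zb_1(1)\to0$ locally uniformly. This gives the last claim. ∎

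*Proof of Theorem 3.1.* By Proposition 2.3(a), $\eta_1(V_{(k)})-\eta_1(V_{(k-1)})=O_{\mathbb P}(1/k)$. Apply Lemma B.1 to both coordinates. Since $\psi$ and $\Sigma_p$ are uniformly bounded, the Lindeberg theorem applies along every subsequence on which $\Sigma_p$ converges. ∎

*Proof of Theorem 3.2.* Put $f_n(z)=\sqrt k\{\eta_1(pe^{z/\sqrt k})-\eta(X|Y)\}$. These functions are $9$-Lipschitz. So the first coordinate of (ii) says exactly that $f_n\to0$ locally uniformly. For $k'=k+z_n\sqrt k$ with $z_n$ bounded, Lemma B.1 gives
$$
\sqrt{k'}\{\eta_{k',n}(X|Y)-\eta(X|Y)\}=\mathcal Z_n+(1+o(1))f_n(z_n+T_n)+o_{\mathbb P}(1).
$$
Here $(\mathcal Z_n,T_n)$ converges to a centered Gaussian pair $(\mathcal Z,T)$ with variances $\Sigma_{11}$ and $1$. Together with the second coordinate and Theorem 3.1, this proves that (ii) implies (i).

Conversely, the first coordinate of (i) forces $f_n(0)$ to be bounded. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence with a locally uniform Lipschitz limit $f$. For each $z$, taking $z_n\to z$ shows that $\mathcal Z+f(z+T)$ has mean zero. Thus $\mathbb Ef(z+T)=0$ for all $z$. The normal location family is complete, so $f=0$. ∎

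### B.3. Proofs for Section 3.2

In this subsection, constants depend only on $\kappa$ and $\varepsilon$. Put
$$
s=U_{(k)}/p,\quad t=V_{(k)}/p,\quad S=\sqrt k(s-1),\quad T=\sqrt k(t-1),\quad D=1+|S|+|T| .
$$
The moments of the beta distribution give $\mathbb ED^4=O(1)$.

**Lemma B.2.** At a $\kappa$-regular pair, $|\mathbb Ef(S,T)-\int f\,d\mathcal N(0,\Gamma)|\le Kk^{-1/2}$ for every $1$-Lipschitz $f$.

*Proof.* We may assume that $k$ is large. Let $\beta=(\chi-p)/(1-p)$ and
$$
\gamma^2=(1-p)(1-\beta^2)=(1-\chi)(1+\beta)\ge\frac2{3\kappa}.
$$
Condition on $T$, and put $x=1+z/\sqrt k$. Let $N_z$ count the points with $x_i\le x$ and $y_i\ne t$. It is the sum of independent binomial variables with parameters
$$
\Bigl(k-1,\frac{\Lambda_p(x,t)}t\Bigr)\quad\text{and}\quad\Bigl(n-k,\frac{x-\Lambda_p(x,t)}{1/p-t}\Bigr).
$$
Moreover, $\{N_z\ge k\}\subset\{S\le z\}\subset\{N_z\ge k-1\}$.

Suppose $|z|,|T|\le k^{1/6}$ and put $y=1+|z|+|T|$. Since $\Lambda_p(x,t)=\chi+O(y/\sqrt k)$, the count $N_z$ has mean $k+\sqrt k(z-\beta T)+O(y^2)$ and variance $k\gamma^2+O(\sqrt k\,y)$. By (P2),
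$$
\Bigl|\mathbb P(S\le z|T)-\Phi\Bigl(\frac{z-\beta T}\gamma\Bigr)\Bigr|\le\frac K{\sqrt k}\Bigl\{(1+|z-\beta T|)^{-3}+y^2e^{-|z-\beta T|}\Bigr\}.
$$
The integral of the right side over $z$ is $O((1+T^2)/\sqrt k)$.

On the remaining range $|z|\vee|T|>k^{1/6}$, bound the left side by the two tail probabilities. The expected integral is then at most $\mathbb E[|S|\,\mathbb I(|S|\vee|T|>k^{1/6})]$, plus the same expression with $S$ replaced by a conditionally $\mathcal N(\beta T,\gamma^2)$ variable. By the fourth moment bound, both are $O(k^{-1/2})$.

Hence the expected Wasserstein distance between the conditional law of $S$ and $\mathcal N(\beta T,\gamma^2)$ is $O(k^{-1/2})$. The same argument with one binomial variable, with parameters $(n,px)$, puts $T$ within $O(k^{-1/2})$ of $\mathcal N(0,1-p)$. Replacing first $S$ and then $T$ proves the lemma. ∎

*Proof of Theorem 3.3.* Write $\tau=\tau_{a,p}$, so that $\tau^2\asymp\chi^3$. We may assume that $m$ is large. Let $\mathcal G$ be generated by the indices and values of the one or two points with $x_i=s$ or $y_i=t$. Steps 1 to 4 are conditional on $\mathcal G$, on the event $D\le c\sqrt m$ for a small constant $c$. Put $\delta=D/\sqrt k$.

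A superscript $\circ$ marks the objects of Appendix A built from the four cells with corner $(s,t)$ instead of $(1,1)$. By (2.2) and $1-\chi\ge1/\kappa$, we have $\pi_{ij}^\circ=\pi_{ij}(1+O(\delta))$, and the normalized cell laws change by $O(\delta)$ in total variation. So $H$, $g$ and $\vartheta$ change by $O(\delta)$, uniformly. From (2.1) and (2.2) we also get
$$
|\eta_j(pt')-\eta_j(p)|\le K\chi^2h\qquad\text{if }|t'-1|\le h\text{ and }k^{-1/2}\le h\le1/\kappa. \tag{B.2}
$$

*Step 1: the number of joint exceedances.* The remaining points are i.i.d. conditioned on two counts: $k_1$ of them have $x<s$, and $k_2$ have $y<t$. Here $k_1,k_2\in\{k-2,k-1\}$ are determined by $\mathcal G$. The number $M$ of these points in $Q_{11}^\circ$ therefore has the law in (P1), with
$$
n_0=n-2k+O(1),\qquad\omega=\frac{\pi_{11}^\circ\pi_{00}^\circ}{\pi_{10}^\circ\pi_{01}^\circ}.
$$
Write $\mu=kq$ for its mean and $v_M$ for its variance. We claim that
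$$
q=\pi_{11}^\circ-\lambda_0\frac{S+T}{\sqrt k}+O(\chi\delta^2+1/k),\qquad v_M=k\lambda\{1+O(D/\sqrt m)\}. \tag{B.3}
$$

Define the increasing function
$$
\ell(j)=\log\frac{j(n_0+j)}{(k_1-j)(k_2-j)},\qquad 0<j<k_0,
$$
and let $j^*=\ell^{-1}(\log\omega)$. Summing the recursion for $\mathbb P(M=j)$ gives $\mathbb E[M(n_0+M)]=\omega\,\mathbb E[(k_1-M)(k_2-M)]$. That is,
$$
\omega=\frac{\mu(n_0+\mu)+v_M}{(k_1-\mu)(k_2-\mu)+v_M}.
$$
By (P1), $v_M\le\min(\mu,k_0-\mu)$. Hence $\ell(\mu-1)\le\log\omega\le\ell(\mu+1)$, where $\ell$ is $-\infty$ to the left of its domain and $+\infty$ to the right. So $|\mu-j^*|\le1$ for every value of $\omega$.

At $j_0=k\pi_{11}^\circ$ we have, up to $O(1)$,
$$
k_1-j_0=k\pi_{10}^\circ-\sqrt kS,\qquad k_2-j_0=k\pi_{01}^\circ-\sqrt kT,\qquad n_0+j_0=k\pi_{00}^\circ+\sqrt k(S+T).
$$
Therefore
$$
\ell(j_0)-\log\omega=\frac{S+T}{\sqrt k}\Bigl(\frac1{\pi_{00}}+\frac1{1-\chi}\Bigr)+O(\delta^2).
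$$
Since $\ell'(j)\ge1/j$, we get $j^*=j_0(1+O(\delta))$. Between $j_0$ and $j^*$ we then have $1/\ell'=k\lambda(1+O(\delta))$. This proves the first part of (B.3).

For the second part, regard $\mu$ and $j^*$ as functions of $\log\omega$. Their derivatives are $v_M$ and $1/\ell'(j^*)$, both $O(m)$. Each second derivative is bounded in absolute value by the corresponding first derivative. For $\mu$, it is the third cumulant of a Bernoulli sum; for $j^*$, use $|\ell''|\le(\ell')^2$. Comparing difference quotients with step $m^{-1/2}$ gives $|v_M-1/\ell'(j^*)|=O(\sqrt m)$. Since $\lambda\asymp\chi$, (B.3) follows.

*Step 2: independent units.* By (P1), write $M=\sum_{i\le k_0}B_i$ with independent Bernoulli variables of means $q_i$. Independently draw $Z_i^{11},Z_i^{10},Z_i^{01}$ from the normalized laws on $Q_{11}^\circ,Q_{10}^\circ,Q_{01}^\circ$. Put $\zeta_i=(B_i,Z_i^{11},Z_i^{10},Z_i^{01})$.

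Let unit $i$ contribute the point $Z_i^{11}$ if $B_i=1$, and the two points $Z_i^{10},Z_i^{01}$ otherwise. This reproduces the conditional sample in those three cells, except for the threshold points and at most one further point in $Q_{10}^\circ\cup Q_{01}^\circ$.

In the last sum of (1.1), the ranks of the points in $Q_{11}^\circ$ contribute $\sum_{r\le M}r^2$. A point $Z_l^{10}$ contributes $\{\sum_iB_i\mathbb I(x_i^{11}<x_l^{10})\}^2$. At most two ranks remain, each contributing at most $(M+1)^2$. Thus $k^3\eta_{k,n}(X|Y)=W^{(1)}+O(k(M+1))$, where
$$
W^{(1)}=\sum_{i,j,l\text{ distinct}}B_iB_j\Bigl[B_l+3(1-B_l)\,\mathbb I(x_i^{11}\vee x_j^{11}<x_l^{10})\Bigr].
$$
Define $W^{(2)}$ symmetrically and let $W=a_1W^{(1)}+a_2W^{(2)}$. By Chebyshev's inequality, outside an event of conditional probability $O(1/m)$,
$$
k^3a^\top\boldsymbol\eta_{k,n}=W+O(km). \tag{B.4}
$$

*Step 3: conditional normal approximation.* We apply (P3). Summing the bounds $KB_iB_j$ on the terms gives $\|W_i\|_\infty=O(km)$. The terms of $W$ that contain both $i$ and $j$ add up to
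$$
O\Bigl(kB_iB_j+(B_i+B_j)\sum_{l\ne i,j}B_l\Bigr).
$$
Every Hoeffding component involving both $i$ and $j$ comes from these terms. Hence
$$
\|R\|_2^2\le K\sum_{i<j}\{k^2q_iq_j+(q_i+q_j)m^2\}=O(k^2m^2).
$$

Let $\phi_1^\circ$ be given by (A.1) with $q,g^\circ,H^\circ$ in place of $\chi,g,H$, and similarly for $\phi_2^\circ$. Summing over the three positions of the index $i$ gives
$$
\mathbb E(W|\zeta_i)=\text{const}+k^2\Bigl[B_i\phi_a^\circ(Z_i^{11})+(1-B_i)\{\phi_a^\circ(Z_i^{10})+\phi_a^\circ(Z_i^{01})\}\Bigr]+O(kB_i+m).
$$
The errors come from excluded coincident indices and from $k-k_0\le2$. Their second moments sum to $O(k^2m)$. The variances of the brackets sum to
$$
kq\operatorname{Var}^\circ_{11}\phi_a^\circ+(k_0-kq)(\operatorname{Var}^\circ_{10}\phi_a^\circ+\operatorname{Var}^\circ_{01}\phi_a^\circ)+v_M\{(E^\circ_{11}-E^\circ_{10}-E^\circ_{01})\phi_a^\circ\}^2 .
$$
By (B.3), $q=\chi(1+O(D/\sqrt m))$. Comparison with (A.2) shows that this sum is $k\{\tau^2+O(\chi^3D/\sqrt m)\}$. Therefore
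$$
v=k^{5/2}\tau\{1+O(D/\sqrt m)\}\asymp km^{3/2}.
$$
Now (P3) gives $\mathrm d_K((W-\mathbb EW)/v)=O(m^{-1/2})$. The error in (B.4), divided by $v$, is of the same order.

*Step 4: the conditional mean.* Counting coincident indices as before,
$$
k^{-3}\mathbb EW^{(1)}=\Pi(q,1-q,\vartheta^\circ)+O(\chi/k).
$$
By (2.1), (2.2) and (B.2),
$$
\Pi(\pi_{11}^\circ,\pi_{10}^\circ,\vartheta^\circ)=3\int_0^s\Lambda_p(x,t)^2dx=\eta_1(pt)+\frac{3\eta_1(p)T+3\chi^2(S-T)}{\sqrt k}+O(\chi^2\delta^2).
$$
Also $1-q-\pi_{10}^\circ=-S/\sqrt k-(q-\pi_{11}^\circ)$, and $q-\pi_{11}^\circ=O(\chi\delta+1/k)$. Taylor's formula yields
$$
\Pi(q,1-q,\vartheta^\circ)-\Pi(\pi_{11}^\circ,\pi_{10}^\circ,\vartheta^\circ)=d_1(q-\pi_{11}^\circ)-3\chi^2\vartheta S/\sqrt k+O(\chi\delta^2).
$$
Insert (B.3) and combine the two coordinates. This gives
$$
\sqrt k\,(k^{-3}\mathbb EW-a^\top\boldsymbol\eta^*)=w_1S+w_2T+O(\chi D^2/\sqrt k),
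$$
with $w$ as in Appendix A. Since $\chi/(\tau\sqrt k)\asymp m^{-1/2}$, Steps 2 to 4 show that
$$
\sup_z\Bigl|\mathbb P\bigl(\sqrt k\,a^\top(\boldsymbol\eta_{k,n}-\boldsymbol\eta^*)\le z\,\big|\,\mathcal G\bigr)-\Phi\Bigl(\frac{z-w_1S-w_2T}\tau\Bigr)\Bigr|\le\frac{KD^2}{\sqrt m}. \tag{B.5}
$$
After enlarging $K$, this also holds trivially when $D>c\sqrt m$.

*Step 5: removing the conditioning.* Take expectations in (B.5). Since $|w|=O(\chi^2)=O(\tau)$, Lemma B.2 replaces $(S,T)$ by an $\mathcal N(0,\Gamma)$ vector at a cost $O(k^{-1/2})$. The resulting law is normal with variance $\tau^2+w^\top\Gamma w$. By (A.3) this equals $a^\top\Sigma_pa$, which proves (3.1).

For (3.2), put $z_0=\sqrt k/(2\kappa)$. Let $\bar b_j$ agree with $b_j$ on $[-z_0,z_0]$ and be constant on each side of that interval. By Proposition 2.3(a) and (2.2), $\bar b_j$ is $K\chi$-Lipschitz. By (B.2), $|\bar b_j(z)|\le K\chi^2(1+|z|)$. On $\{D\le c\sqrt m\}$,
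$$
\sqrt k\,a^\top(\boldsymbol\eta^*-\boldsymbol\eta(p))=a_1\bar b_1(T)+a_2\bar b_2(S)+O(\chi D^2/\sqrt k).
$$
Add this $\mathcal G$-measurable shift in (B.5). Lemma B.2 now costs $O(\chi/(\tau\sqrt k))=O(m^{-1/2})$.

For Gaussian $(S,T)$, replacing $\bar b_j(z)$ by $zb_j(1)$ costs at most $K\min(\chi^2,\Omega_{k,n})/\tau+O(1/k)$. The last term accounts for the event $|S|\vee|T|>z_0$. The resulting normal law has variance $a^\top\tilde\Sigma_{k,n}a$, by (A.3) with $u=(a_2b_2(1),a_1b_1(1))^\top$. This proves (3.2).

*Step 6: optimality.* In Example 2.4, fix $k$ and let $n\to\infty$. Eventually $\chi_p=\theta$, and the left side of (2.2) is $2\theta h$. With probability tending to one, $U_{(k)},V_{(k)}<\theta$. On that event both centerings equal $\eta(X|Y)$, and
$$
\eta_{k,n}(X|Y)=3k^{-3}\sum_{r\le k}\min(r,M')^2 .
$$
Here $M'$ counts the points with $U=\theta V$ among the $k-1$ smallest $V$-values, so $M'$ is binomial with parameters $(k-1,\theta)$. By Chebyshev's inequality, it has an atom of mass at least $c/\sqrt{k\theta}$. The distance $\mathrm d_K$ is at least half the largest atom. ∎

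*Proof of Corollary 3.4.* (a) For a suitable $\kappa$, all pairs with $p$ small and $k$ large are regular. The bound is trivial for bounded $k$. Apply (3.1) and Proposition 2.3(c), and note that $s,t\in[1/2,2]$ with probability $1-O(1/k)$.

(b) Sufficiency follows from (3.2) and Proposition 2.3(b). Suppose instead that $m$ is bounded along a subsequence. The square $[0,1+1/\kappa]^2$ contains no $Z_i$ with probability at least $(1-2m/n)^n$, and $s,t\to1$ in probability. So $\eta_{k,n}(X|Y)$ has an atom at zero whose mass is bounded below. This excludes a normal limit. ∎

### B.4. Proofs for Section 3.3

*Proof of Theorem 3.5.* (a) Let $f(r)=\eta_j(e^r)$, fix $z$, and put
$$
\Psi(r,h)=h^{-1}\bigl[f(r+hz)-f(r)-z\{f(r+h)-f(r)\}\bigr].
$$
Then $b_j(z)-zb_j(1)=\Psi(\log p,k^{-1/2})$. Only the range $r\ge-\log(N+1)$, $h\le1$ is needed. So we may make $f$ constant to the left of $-\log(N+1)-|z|$, which gives $\|f'\|_2^2\le81(\log(N+1)+|z|)$.

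The function $\Psi(\cdot,h)$ is obtained from $f'$ by a Fourier multiplier. At frequency $x/h$, its modulus is
$$
\frac{|e^{izx}-1-z(e^{ix}-1)|}{|x|}\le K(1+z^2)\min(|x|,|x|^{-1}).
$$
By Plancherel's theorem,
$$
\int_0^\infty\!\!\int_{\mathbb R}\Psi(r,h)^2\,dr\,\frac{dh}h\le K(1+|z|)^5\log N .
$$

Substitute $r=\log(u/v)$ and $h=u^{-1/2}$, so that $du\,dv/(uv)=2\,dr\,dh/h$. For $(u,v)\in[k,k+1]\times[n,n+1]$ we have $|r-\log p|\le1/k$ and $|h\sqrt k-1|\le1/k$. On this square, $\Psi$ therefore differs from $\Psi(\log p,k^{-1/2})$ by at most $K(1+|z|)k^{-1/2}$. Since $\sum_{k\le n\le N}1/(k^2n)\le K\log N$, we obtain
$$
\sum_{k\le n\le N}\frac{\{b_j(z)-zb_j(1)\}^2}{kn}\le K(1+|z|)^5\log N .
$$
Integrating against $e^{-|z|}$ proves (a).

(b) We use the usual diagonal argument. If $E_1\subset E_2\subset\cdots$ have density zero, some set of density one meets each $E_j$ in only finitely many pairs. To construct it, delete $E_j\cap\{N_j\le n<N_{j+1}\}$ for a sufficiently fast growing sequence $N_j$.

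The sets $\{k\le j\}$ and $\{p\ge1/j\}$ have density zero. By (a), so does $\{\Omega_{k,n}\ge1/j\}$. This gives $\mathcal P$. Along $\mathcal P$, apply the last claim of Lemma B.1 and the Lindeberg theorem.

(c) Put $\Theta(q)=\overline C(q,q)$, with $\Theta(q)=1$ for $q>1$. Thus $m=n\Theta(p)$. Fix $j\ge1$.

First, the pairs with $1/j\le m\le j$ have density zero. For such pairs with $n\le N$, the vector $(\lfloor\log p\rfloor,\lfloor\log\Theta(p)\rfloor)$ takes $O(\log N)$ values, because both coordinates are monotone in $p$. Each value confines both $n$ and $k$ to intervals of bounded ratio, and so carries weight $O(1)$.

Second, the pairs with $m<1/j\le n\Theta(2p)$ have density zero. Indeed, for each $n$ their values of $k$ lie within a factor two of each other.

We may therefore arrange that $m\to\infty$ on the part of $\mathcal P$ where $m\ge1$, and that $n\Theta(2p)\to0$ on the rest. On the latter part,
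$$
\mathbb P(\eta_{k,n}(X|Y)\ne0)\le n\Theta(2p)+\mathbb P(U_{(k)}\vee V_{(k)}>2p)\to0 .
$$

It remains to control (2.2). Fix $n$ and put $f_0(r)=\log\max\{\Theta(e^r),1/(2n)\}$. This function is nondecreasing, with total increase $\log(2n)$. Suppose $m\ge1$ and (2.2) fails at some $h$. Then
$$
\Theta(p(1+h))>(1+\kappa h/2)\Theta(p)\quad\text{or}\quad\Theta(p(1-h))<(1-\kappa h/2)\Theta(p).
$$
In either case $f_0(r+3h)-f_0(r-3h)\ge\kappa h/4$ for all $r\in[\log(k/n),\log((k+1)/n))$. So the Hardy–Littlewood maximal function of the measure $df_0$ is at least $\kappa/24$ on that interval.

These intervals are disjoint and have length at least $1/(2k)$. By the weak-type maximal inequality, the sum of $1/k$ over such $k$ is at most $K\log(2n)/\kappa$. Hence, for $\kappa$ so large that $\limsup\chi_p<1-1/\kappa$, the pairs with $m\ge1$ that are not $\kappa$-regular have upper density at most $K/\kappa$.

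Along the $\kappa$-regular pairs of $\mathcal P$ with $m\ge1$, the bound (3.2) tends to zero, because its minimum is at most $\Omega_{k,n}^{1/4}$. So the pairs with $m\ge1$ at which the distance in (3.2), for $a=(1,0)^\top$, exceeds $1/j$ have upper density at most $K/\kappa$. Since $\kappa$ is arbitrarily large, this density is zero. The diagonal argument finishes the proof. ∎

*Proof of Proposition 3.6.* Put $p_j=4^{-j}$. Let $f=1/2$ on the intervals $[p_j,p_j(1+1/j)]$, $j\ge1$, and $f=1/4$ elsewhere on $[0,1]$. Place mass $f(v)\,dv$ at the points $(v/2,v)$. Complete this measure to a copula $\overline C$ by adding the normalized product of the two remaining marginal measures. Then
$$
\overline C(u,v)=\int_0^{2u\wedge v}f+O(uv),\qquad\partial_v\overline C(u,v)=f(v)\mathbb I(v<2u)+O(u)\quad\text{a.e.}
$$
Thus $\Lambda(x,y)=\min(2x,y)/4$, $\chi_0=1/4$ and $\eta(X|Y)=1/8$. Differentiating $q^3\eta_1(q)=3\int_0^q\overline C(u,q)^2du$ gives
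$$
q\eta_1'(q)=\tfrac34\bigl(f(q)-\tfrac14\bigr)+o(1),\qquad q\downarrow0 .
$$

Take $k=j^4$ and $n=4^jk$. Then $b_1(z)\to\frac3{16}z_+$ locally uniformly. By Lemma B.1, the limit in question is $\mathcal Z+\frac3{16}T_+$, where $(\mathcal Z,T)$ is Gaussian and $\operatorname{Var}T=1$.

Write $\mathcal Z=\beta T+\mathcal Z'$ with $\mathcal Z'$ independent of $T$. The variable $\beta T+\frac3{16}T_+$ is nondegenerate. It is either supported on a half-line or has a density with a jump at zero, so it is not normal. By Cramér's decomposition theorem, neither is its sum with $\mathcal Z'$. ∎

## Appendix C. Proof of results in Section 4

*Proof of Theorem 4.1.* In part (b), we may pass to a subsequence on which $\chi=\chi_p$ is bounded below or tends to zero. In the first case $\Omega_{k,n}\to0$. It therefore suffices to treat two situations:

- $\Omega_{k,n}\to0$, where we put $r_n=1$.
- The pairs are $\kappa$-regular, $m\to\infty$ and $\chi\to0$, where we put $r_n=\chi^{3/2}$.

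We claim that, in both situations and for both versions of (B.1),
$$
\sqrt k\{\mathcal E-\eta_1(p)\}=\int\tilde\psi_1\,d\mathbb W+o_{\mathbb P}(r_n). \tag{C.1}
$$
In the first situation this is Lemma B.1.

In the second, (2.2), Markov's inequality and $t-1=O_{\mathbb P}(k^{-1/2})$ give
$$
\hat L(1+1/\kappa)=O_{\mathbb P}(\chi),\qquad\sup_{x\le1}|\hat L(x)-\nu(x,1)|=O_{\mathbb P}(\chi/\sqrt k).
$$
The integrand in (B.1) is $(1-x)_++O_{\mathbb P}(k^{-1/2})$. With probability tending to one, it vanishes beyond $1+1/\kappa$. Hence
$$
\mathcal E=3\int_0^1\nu(x,1)^2dx+O_{\mathbb P}(\chi^2/\sqrt k).
$$
A second moment bound gives $\int_0^1\mathbb W(x,1)^2dx=O_{\mathbb P}(\chi)$. Expanding the square,
$$
\sqrt k\{\mathcal E-\eta_1(p)\}=6\int_0^1L_1(x)\mathbb W(x,1)\,dx+O_{\mathbb P}(\chi^2+\chi/\sqrt k).
$$
By (B.2), $b_1(1)=O(\chi^2)$. So the remaining part of $\tilde\psi_1$ is a constant plus a function bounded by $K\chi^2\mathbb I(x\wedge y\le1)$. Since $\mathbb W$ has total mass zero, this part contributes $O_{\mathbb P}(\chi^2)$. Finally, $\chi^2+\chi/\sqrt k=r_n(\chi^{1/2}+m^{-1/2})=o(r_n)$. This proves (C.1).

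In both situations $\tilde\psi$ has integral zero, $\tilde\Sigma_{k,n}=O(r_n^2)$ and $\|\tilde\psi\|_\infty=o(r_n\sqrt k)$. Subtract the two versions of (C.1) and use $\bar\xi\to1$ to get
$$
\sqrt k(\boldsymbol\eta^\xi_{k,n}-\boldsymbol\eta_{k,n})=\frac1{\sqrt k}\sum_{i=1}^n(\xi_i-1)\tilde\psi(Z_i)+o_{\mathbb P}(r_n).
$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. Chebyshev's inequality gives
$$
\frac1k\sum_i\tilde\psi(Z_i)\tilde\psi(Z_i)^\top=\tilde\Sigma_{k,n}+o_{\mathbb P}(r_n^2).
$$

Apply the Lindeberg theorem conditionally to the bootstrap sum divided by $\varsigma r_n$, and unconditionally to the original sum divided by $r_n$. Both laws approach $\mathcal N(0,\tilde\Sigma_{k,n}/r_n^2)$. This proves (a).

In (b), the ratio $a^\top\tilde\Sigma_{k,n}a/r_n^2\ge\tau_{a,p}^2/r_n^2$ is bounded below. Pólya's theorem then gives uniform convergence of the distribution functions. ∎
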